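# Structure Identification in Longitudinal Models with Unknown Subject-Specific Clocks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Methods that classify longitudinal covariate effects as zero, constant or time varying assume that all subjects share one time scale. We give each subject an unknown smooth clock whose distribution may depend arbitrarily on the covariates. Regression on recorded time can then target the wrong partition, however small the distortion. We show that the true partition is still recoverable and quantify the cost. With $p$ Gaussian baseline covariates, at most $s\ge2$ varying effects and a bounded number of visits for each of $N$ subjects, the minimax signal threshold is $(\log p/N)^{1/(s+3)+o(1)}$. Two visits suffice, and smoothness does not improve the exponent. For effects of size $\rho$, this curse of dimensionality persists until the number of visits reaches about $\rho^{-2}$. Beyond that point, about $\rho^{-1}$ subjects are necessary and sufficient for every $s$. The last two exponents are exact up to $O(1/r)$ at smoothness $r$. The lower bound rests on a construction of random clocks that hides a small change in the shape of a trajectory from all moments up to any given order.

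## 1 Introduction

In a longitudinal study, the association between a covariate and the response may change during follow-up. Varying-coefficient models describe this change through one function of time per covariate (Hastie and Tibshirani, 1993; Hoover et al., 1998). Because these functions are univariate, convergence exponents do not deteriorate as covariates are added.

A central task is to decide which effects are absent, which are constant and which vary. Wang, Li and Huang (2008) studied spline-based selection, and Cheng et al. (2014) treated structure identification in ultra-high dimension. Lu et al. (2026) proposed TV-Select and proved that it recovers all three classes when the numbers of visits and of varying effects are bounded. Klopp and Pensky (2015) obtained minimax estimation rates. Sharp selection thresholds in the related white noise model are due to Ingster and Stepanova (2014) and Butucea and Stepanova (2017).

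The longitudinal results take recorded time to mean the same thing for every subject. The sleep analysis of Lu et al. (2026), for example, aligns recordings by rescaling each one linearly to the unit interval. Sleep, growth and disease progress at individual and uneven speeds, and covariates may influence those speeds. A covariate that changes only the pace of a process can then be mistaken for one whose effect varies along it.

Curve registration addresses such phase variation (Kneip and Gasser, 1992; Marron et al., 2015). Gervini (2015) and Hadjipantelis et al. (2015) combine it with regression by modeling the warping functions. Chakraborty and Panaretos (2021) show that nonparametric registration is identifiable for amplitude variation of rank one and can fail at higher rank. Their work and that of Lu et al. (2026) are the closest to ours. We know of no earlier consistency result or lower bound for structure identification under unmodeled, covariate-dependent clocks.

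The three classes are unchanged by a change of clock, so they might be recoverable without registration. We prove that they are, and we bound the number of subjects needed for effects of size $\rho$ with $m$ visits each.

| Visits per subject | Subjects needed |
|---|---|
| $m\ge2$ fixed | $\rho^{-(s+3)+o(1)}\log p$ |
| $m\le\rho^{-2}$ | at least $\rho^{-1+o(1)}(m\rho^2)^{-(s+2)/2}\log p$ |
| $m\ge\rho^{-2-O(1/r)}$ | between $\rho^{-1}$ and $\rho^{-1-O(1/r)}$, up to logarithms |

The proofs borrow several ideas. Lower bounds by moment matching go back to Lepski, Nemirovski and Spokoiny (1999) and Cai and Low (2011). Bandeira, Niles-Weed and Rigollet (2020) use them for randomly shifted signals. Reading a shape from the extrema of its projections underlies the transform of Turner, Mukherjee and Boyer (2014), and our count of peak heights is an elementary form of the quantitative Sard theorem of Yomdin (1983). The new ingredients are the clock construction in Lemma 2, the separation bound in Lemma 4 and the selection rule in Algorithm 1.

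Section 2 sets out the model, Section 3 gives the procedures, and Section 4 states the results. Section 5 lists what remains open. Proofs follow the references.

## 2 Methodology

### 2.1 Longitudinal Model

Subject $i=1,\dots,N$ has baseline covariates $x_i\in\mathbb R^p$ and is seen at times $t_{i1},\dots,t_{im}\in[0,1]$. The responses are
$$
y_{ij}=F_i(t_{ij})+\varepsilon_{ij},\qquad F_i(t)=\beta_0+\sum_{k=1}^p x_{ik}\,\beta_k\{h_i(t)\}. \tag{1}
$$
The clock $h_i$ is an unobserved increasing bijection of $[0,1]$. Taking $h_i=\mathrm{id}$ gives the baseline-covariate model of Lu et al. (2026). Following that paper, write $\beta_k=\mu_k+g_k$ with $\int_0^1g_k=0$, and let
$$
\mathcal S_{\rm vary}=\{k:g_k\not\equiv0\},\qquad \mathcal S_{\rm const}=\{k:g_k\equiv0,\ \mu_k\ne0\}.
$$
The remaining indices form $\mathcal S_{\rm zero}$. We abbreviate $\mathcal S_{\rm vary}$ to $S$.

Put $\|f\|_{C^r}=\max_{0\le j\le r}\|f^{(j)}\|_\infty$. For $K>0$ and $\bar K=1+K$, the admissible clocks are
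$$
\mathcal W=\{h:\ h(0)=0,\ h(1)=1,\ \|h-\mathrm{id}\|_{C^r}\le K,\ h'\ge1/\bar K\}.
$$

### 2.2 Regression on Recorded Time

Let $x_1,x_2$ be independent standard normal variables, and take $\beta_1(u)=u$ and $\beta_2=0$. For small $c>0$, the clock
$$
h(t)=t+c\,t(1-t)\operatorname{sgn}(x_1x_2)
$$
is admissible. The population least-squares coefficient of $x_2$ at time $t$ is then $2c\,t(1-t)/\pi$. Any method that consistently classifies the least-squares coefficients will declare this zero effect to be time varying.

### 2.3 Summaries That Survive a Change of Clock

If $t$ is uniform and $h\in\mathcal W$, the density of $h(t)$ lies in $[1/\bar K,\bar K]$. Since a variance is a minimum of mean squared deviations,
$$
\bar K^{-1}\|x^\top g\|_{L_2}^2\le\operatorname{Var}_t\big[x^\top\beta\{h(t)\}\big]\le\bar K\|x^\top g\|_{L_2}^2. \tag{2}
$$
The clock therefore changes the within-subject variance by at most a constant factor. Two visits carry information about this variance through $R_i=(y_{i1}-y_{i2})^2$.

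The initial value, peak heights and total variation of $F_i$ do not depend on the clock at all. To compare shapes we use the Fréchet pseudometric
$$
d_F(F,G)=\inf_\varphi\|F-G\circ\varphi\|_\infty,
$$
where $\varphi$ ranges over the increasing homeomorphisms of $[0,1]$.

## 3 Algorithm

The procedures take the target effect size $\rho$ and a small constant $\eta>0$ as inputs. The constants $s,L,\kappa$ are those of Section 4.1.

### 3.1 Few Visits

A weak varying effect is visible in subjects whose other varying covariates are nearly zero. For $B\subset\{1,\dots,p\}$ with $|B|=s$ and $k\in B$, define the boxes
$$
\mathcal X(B,k)=\{x:|x_j|\le\eta\rho\text{ for all }j\in B\setminus\{k\}\},\qquad
\mathcal X^\circ(B,k)=\mathcal X(B,k)\cap\{|x_k|\le\eta\}.
$$
Let $\bar R(B,k)$ and $\bar R^\circ(B,k)$ be the averages of $R_i$ over subjects in these boxes. An empty average is $+\infty$.

**Algorithm 1.**

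1. Minimize $\bar R^\circ(B,k)$ over $(B,k)$. Call the minimizing set $\widehat B$ and the minimum $\hat\tau$.
2. With $c_0=1/(\kappa\bar K)$, return $\widehat S=\{k\in\widehat B:\bar R(\widehat B,k)>\hat\tau+c_0\rho^2\}$.

### 3.2 Many Visits

Divide $[0,1]$ into $Q=\lceil m^{1/(2r+1)}\rceil$ equal bins. Let $\widehat F_i$ be the least-squares fit to the data of subject $i$ by a polynomial of degree $r-1$ on each bin. Put $\delta=\eta\rho^{1+1/r}$. Let $\mathcal N$ be a smallest subset of $\{\gamma:\gamma(0)=0,\ \|\gamma\|_{C^r}\le2L\}$ that is a $(\delta/s)$-net of this class in the supremum norm.

**Algorithm 2.** Call a set $B$ with $|B|\le s$ feasible if some $\gamma\in\mathcal N^B$ satisfies
$$
d_F\{\widehat F_i-\widehat F_i(0),\ x_{iB}^\top\gamma\}\le3\delta\quad\text{for all }i\text{ with }|x_{iB}|_\infty\le1.
$$
Return a feasible set $\widehat S$ of smallest size, or the empty set if none is feasible.

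### 3.3 A Linear Program

Algorithm 2 is an exhaustive search. A cheaper method regresses one summary $W_i$ per subject on the products $x_{ij}x_{ik}$, $j\le k$. This combines principal Hessian directions (Li, 1992) with the Dantzig selector (Candès and Tao,​ 2007). Let $\widehat\Gamma$ be the sample covariance matrix of the products, and let $\hat v$ be their sample covariance with $W_i$.

**Algorithm 3.** Minimize $|\vartheta|_1$ subject to $|\hat v-\widehat\Gamma\vartheta|_\infty\le\eta\rho^2$. Return $\widehat S=\{k:\hat\vartheta_{kk}>\sqrt\eta\,\rho^2\}$.

### 3.4 Classification of Constant and Zero Effects

All clocks agree at time zero. Regress a proxy for $F_i(0)$ on $x_i$ by least squares, with an intercept and at most $2s$ nonzero slopes, and call the slope vector $\hat\theta$. After Algorithm 2, the proxy is $\widehat F_i(0)$. After Algorithm 1 or 3, it is $y_{i1}$, and only subjects with $t_{i1}\le\eta\rho$ are used. An index $k\notin\widehat S$ is declared constant if $|\hat\theta_k|>\rho/2$ and zero otherwise.

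## 4 Asymptotic Properties

Fix integers $s\ge2$ and $r\ge2$, and constants $K,L,\sigma>0$ and $\kappa\ge1$. Unnamed constants may depend on these six quantities. We take $p\ge s+16$ and $\rho\le1$, and write $\ell=\log(Nmp)$.

### 4.1 Assumptions

**Assumption 1 (Sampling).** Subjects are independent and identically distributed, and the following hold.

- The covariates satisfy $x_i\sim N(0,\Sigma)$, where $\Sigma$ is unknown with eigenvalues in $[1/\kappa,\kappa]$.
- The clock $h_i\in\mathcal W$ has an arbitrary conditional distribution given $x_i$.
- Times and errors are jointly independent of $(x_i,h_i)$. The times are independent and uniform, so visits are labeled in random order.
- Given the times, $\mathbb E\exp(a^\top\varepsilon_i)\le\exp(\sigma^2|a|_2^2/2)$ for all $a\in\mathbb R^m$.

**Assumption 2 (Effects).** Every coefficient satisfies $\|\beta_k\|_{C^r}\le L$. The sets $\mathcal S_{\rm vary}$ and $\mathcal S_{\rm const}$ each have at most $s$ elements. Moreover, $\|g_k\|_{L_2}\ge\rho$ on $\mathcal S_{\rm vary}$ and $|\mu_k|\ge\rho$ on $\mathcal S_{\rm const}$.

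The *risk* of a procedure is its largest probability, under these assumptions, of misclassifying at least one covariate. Let $N^*(\rho,m)$ be the smallest $N$ for which some procedure has risk at most $1/4$.

**Remark (Scope of the conditions).** Errors may be dependent within subjects. Clocks need not average to the identity, and no irrepresentability condition is imposed. The constant intercept in (1), also used by Lu et al. (2026), is essential. If the intercept may vary, the proof of Theorem 2(b) with $x_1$ replaced by $1$ shows that at least $c\exp(c/\rho^2)$ subjects are needed.

### 4.2 Main Results

In the upper bounds, $\eta$ is a sufficiently small constant and $C$ is then sufficiently large. Each algorithm is followed by the step in Section 3.4.

**Theorem 1 (Recovery from two visits).** *If $m\ge2$ and $N\ge C\rho^{-(s+3)}\log p$, then Algorithm 1 has risk at most $1/p$.*

A fraction of order $\rho^{s-1}$ of the subjects falls in each box, and a variance difference of order $\rho^2$ must be detected among them. The next theorem shows that, for bounded $m$, using the discarded subjects cannot improve the exponent.

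**Theorem 2 (Lower bounds).** *For every $\epsilon\in(0,1)$ there is $\rho_0>0$ such that, for $\rho\le\rho_0$, every procedure has risk at least $1/2$ in each of the following cases:*

*(a) $m\rho^2\le1$ and $N\le\rho^{-1+\epsilon}(m\rho^2)^{-(s+2)/2}\log p$;*

*(b) $m$ is arbitrary and $N\le c/\rho$.*

*This remains true if it is known that $\Sigma=I$ and that the errors are independent $N(0,\sigma^2)$ variables.*

The theorem holds for every fixed $K>0$ and $r$. The loss therefore occurs even when all clocks lie in an arbitrarily small $C^r$ neighborhood of the identity.

**Theorem 3 (Recovery from many visits).** *If*
$$
m^{r/(2r+1)}\ge C\rho^{-1-1/r}\sqrt\ell
\qquad\text{and}\qquad
N\ge C\rho^{-1}\big(\log p+\rho^{-1/r-1/r^2}\big),
$$
*then Algorithm 2 has risk at most $1/p$.*

Neither exponent involves $s$. Substitution in Theorems 1–3 gives the main conclusion.

**Corollary 1 (Minimax exponent and transition).** *Let $\rho\to0$.*

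*(i) If $2\le m\le\rho^{-o(1)}$, then $N^*=\rho^{-(s+3)+o(1)}\log p$.*

*(ii) If $m\asymp\rho^{-\alpha}$ with $0\le\alpha<2$, then $N^*\ge\rho^{-1-(s+2)(1-\alpha/2)+o(1)}\log p$.*

*(iii) If $m\asymp\rho^{-\alpha}$ with $\alpha>(1+1/r)(2+1/r)$, and $\log p=\rho^{-o(1)}$, then*
$$
c\rho^{-1}\le N^*\le\rho^{-1-1/r-1/r^2-o(1)}.
$$

Part (i) gives the minimax signal threshold $(\log p/N)^{1/(s+3)+o(1)}$ at every smoothness level. By (ii) and (iii), the exponent of $N^*$ grows linearly in $s$ when $\alpha<2$, whereas it is $1+O(1/r)$ once $\alpha$ exceeds $2+O(1/r)$.

**Theorem 4 (Recovery by linear programming).** *If $N\ge C\rho^{-4}\ell^5$, then Algorithm 3 has risk at most $1/p$ in each of the following cases:*

*(a) $m^{(r-1)/(2r+1)}\ge C\rho^{-2}\sqrt\ell$ and $W_i=\int_0^1|\widehat F_i'|$, with derivatives taken within bins;*

*(b) $m\ge2$, $W_i=R_i$, and $h_i$ is independent of $x_i$.*

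Part (a) removes $s$ from the exponent without a search over curves. Part (b) is close to variance selection in random coefficient models (Hermann and Holzmann, 2025) and is included for comparison. It shows that the exponent $s+3$ is caused by the dependence of clocks on covariates.

## 5 Conclusion

Zero, constant and varying effects can be distinguished without a common time scale or a model for the clocks. With few visits, each additional varying effect raises the exponent of the required sample size by one. With slightly more than $\rho^{-2}$ visits and smooth trajectories, this dependence disappears.

Three questions remain open. We do not know whether Theorem 2(a) is sharp when $m$ is a power of $1/\rho$ strictly between $0$ and $2$. Corollary 1(iii) leaves gaps of order $1/r$. We also have no efficient algorithm attaining the rate of Theorem 3.

## Proofs

### Notation

The constants $c,C$ may change from line to line. A constant written as a multiplier of $\eta$ does not depend on $\eta$, and constants in the proof of Theorem 2 may depend on $\epsilon$. "With high probability" means outside an event of probability at most $p^{-2}$. Each upper bound uses fewer than ten such events, so the total failure probability is at most $1/p$.

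Any $h$ that fixes $0$ and $1$ and satisfies $\|h-\mathrm{id}\|_{C^r}\le K/\bar K$ belongs to $\mathcal W$. We write $\mathcal P$ for the polynomials of degree at most $d=s-1$ that vanish at zero. For $f\in\mathcal P$, let $|f|$ be its largest absolute coefficient.

### Auxiliary Lemmas

**Lemma 1 (Absorbing a perturbation).** *Let $V$ be a compact subset of an open set $U\subset(0,1)$, and let $A\ge1$. There are $c,C>0$, depending only on $U,V,A,r$, with the following property. Suppose $\|\Phi\|_{C^{r+1}}\le A$ and $|\Phi'|\ge1/A$ on $U$. If $\psi$ is supported in $V$ and $\|\psi\|_{C^r}\le c$, then $\Phi+\psi=\Phi\circ h$, where $h=\mathrm{id}$ off $V$ and $\|h-\mathrm{id}\|_{C^r}\le C\|\psi\|_{C^r}$.*

*Proof.* On each component of $U$, the function $\Phi$ has an inverse with bounded derivatives up to order $r+1$. For small $c$, the function $\Phi+\psi$ stays in the domain of this inverse. On that component put
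$$
h=\Phi^{-1}\circ(\Phi+\psi)=\mathrm{id}+\psi\int_0^1(\Phi^{-1})'(\Phi+\lambda\psi)\,d\lambda,
$$
and put $h=\mathrm{id}$ off $U$. The integral is bounded in $C^r$, which gives the claim. ∎

No single clock can change the height of a peak. The next lemma shows that a mixture of clocks can conceal such a change from finitely many moments.

**Lemma 2 (Moment matching by random clocks).** *For every $n\ge1$ there is $z_0>0$ with the following property. Let $f\in\mathcal P$ have $|f|=1$, and let $g$ be supported in $[1/3,2/3]$ with $\|g\|_{C^{r+1}}\le1$. There are random clocks $H_z\in\mathcal W$, $|z|\le z_0$, such that*
$$
\mathbb E\prod_{l=1}^{j}(f+zg)\{H_z(t_l)\}
$$
*does not depend on $z$, for all $j\le n$ and $t_1,\dots,t_j\in[0,1]$. The law of $H_z$ is measurable in $(f,z)$.*

*Proof.* The unit sphere of $\mathcal P$ is compact, so it suffices to treat $f$ in a small neighborhood of a fixed $f^0$ with $|f^0|=1$.

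*Step 1: clocks with disjoint critical sets.* Let $Z$ be the finite set of zeros of $(f^0)'$ in $(0,1)$. Choose $e\in(0,1/12)$ with $Z\subset(4e,1-4e)$. Let $\zeta$ be smooth, supported in $[2e,1-2e]$ and equal to one on $[3e,1-3e]$. Put $J=n+1$ and
$$
h_j=\mathrm{id}+jw\zeta,\qquad j=1,\dots,J.
$$
For small $w>0$ we have $\|h_j-\mathrm{id}\|_{C^r}\le K/(2\bar K)$, and the sets $Z_j=h_j^{-1}(Z)=Z-jw$ are disjoint subsets of $(3e,1-3e)$.

Choose smooth functions $\chi_1,\dots,\chi_J$ with disjoint supports in $(2e,1-2e)$, such that $\chi_j=1$ near $Z_j$. Let $\chi$ be smooth, supported in $[e,1-e]$ and equal to one on $[2e,1-2e]$. Set $\chi_0=\chi-\sum_{j\ge1}\chi_j$. For each $j\ge1$, the set
$$
V_j=\bigcup_{0\le i\le J,\ i\ne j}\operatorname{supp}\chi_i
$$
is then a compact subset of $(0,1)\setminus Z_j$.

*Step 2: an affine family of trajectories.* Let $\omega=(\omega^0,\dots,\omega^J)$ have blocks $\omega^i=(a^i_l,b^i_l)_{l\le J}\in\mathbb R^{2J}$. Define
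$$
\Phi_\omega=(1-\chi)f+\sum_{i=0}^J\chi_i\sum_{l=1}^J\big(a^i_l\,f\circ h_l+b^i_l\,g\circ h_l\big).
$$
Let $v_j(z)$ be the point with $a^i_j=1$ and $b^i_j=z$ for every $i$, and all other entries zero. Wherever $\chi\ne1$, we have $h_j=\mathrm{id}$ and $g=0$. Hence
$$
\Phi_{v_j(z)}=(f+zg)\circ h_j.
$$
For $f$ near $f^0$ and small $|z|$, this function is bounded in $C^{r+1}$, and its derivative is bounded away from zero on a neighborhood of $V_j$. Both bounds are uniform in $g$.

Let $\xi$ satisfy $\xi^j=0$ and $|\xi|_\infty\le\nu$. Then $\Phi_{v_j(z)+\xi}-\Phi_{v_j(z)}$ is supported in $V_j$ and has $C^r$ norm $O(\nu)$. By Lemma 1, there is a fixed $\nu>0$ for which
$$
\Phi_{v_j(z)+\xi}=(f+zg)\circ h_j\circ\tilde h\quad\text{with }h_j\circ\tilde h\in\mathcal W. \tag{3}
$$

*Step 3: no polynomial identity of degree $n$.* Let
$$
\Omega=\bigcup_{j=1}^J\{v_j(0)+\xi:\ \xi^j=0,\ |\xi|_\infty\le\nu\}.
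$$
A polynomial vanishing on $\Omega$ vanishes on each affine subspace $\{\omega:\omega^j=v_j(0)^j\}$. Expand it in $\omega^0$ and the variables $\omega^j-v_j(0)^j$, $j\ge1$. Every monomial must then contain a variable from each of the blocks $1,\dots,J$. Since $J=n+1$, the only such polynomial of degree at most $n$ is zero.

*Step 4: matching.* Let $\mathbf m(\omega)\in\mathbb R^M$ list all monomials of degree at most $n$, including the constant. By Step 3, there are points $v_{j_l}(0)+\xi_l\in\Omega$, $l\le M$, whose images under $\mathbf m$ form a basis. For small $|z|$, the system
$$
\sum_{l=1}^M\pi_l(z)\,\mathbf m\{v_{j_l}(z)+\xi_l\}=\frac1M\sum_{l=1}^M\mathbf m\{v_{j_l}(0)+\xi_l\}
$$
has a unique solution. It is continuous in $z$, with $\pi_l(0)=1/M$. The weights are therefore positive for small $|z|$, and the constant coordinate shows that they sum to one.

With probability $\pi_l(z)$, let $H_z$ be the clock in (3) for $(j_l,\xi_l)$. The product $\prod_{l\le j}\Phi_\omega(t_l)$ is a polynomial in $\omega$ of degree at most $n$ whose coefficients do not involve $z$. Its expectation is thus constant in $z$. The weights and clocks depend continuously on $(f,z)$ within each of finitely many neighborhoods, which gives measurability. ∎

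**Lemma 3 (Gaussian mixtures).** *Let $\xi,\xi'$ be random vectors in $\mathbb R^m$ with norms at most $a\le1$. Let $P,P'$ be their laws after adding independent standard Gaussian noise. For an absolute constant $C$,*
$$
\mathrm{KL}(P,P')\le C\big(|\mathbb E\xi-\mathbb E\xi'|_2^2+a^4\big).
$$
*If the moments of $\xi$ and $\xi'$ agree up to order $n$, then $\mathrm{KL}(P,P')\le Ca^{2n+2}$.*

*Proof.* This is the standard Hermite calculation. Subtract $\mathbb E\xi'$ from both vectors, so that their norms are at most $2a$. By Jensen's inequality, the density of $P'$ is at least $e^{-2}$ times the standard Gaussian density. Therefore
$$
\mathrm{KL}(P,P')\le\chi^2(P,P')\le e^2\sum_{j\ge1}\frac{|\mathbb E\xi^{\otimes j}-\mathbb E\xi'^{\otimes j}|_2^2}{j!}.
$$
The $j$th numerator is at most $4(2a)^{2j}$, and both claims follow. ∎

**Lemma 4 (Separation of shapes).** *Let $f_x=x^\top\{\beta-\beta(0)\}$. Suppose $|B|\le s$, $S\not\subset B$ and $\gamma\in\mathcal N^B$. If $\eta$ is small, then*
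$$
\Pr\{|x_B|_\infty\le1,\ d_F(f_x,x_B^\top\gamma)>5\delta\}\ge c\rho.
$$

*Proof.* The density of $x_{S\cup B}$ is bounded below on the cube $[-1,1]^{S\cup B}$, so we may take this vector to be uniform on the cube. Fix $k\in S\setminus B$, and put
$$
z=x_k,\qquad g=\beta_k-\beta_k(0),\qquad a=\|g\|_\infty\in[\rho,2L].
$$
Write $f_x=f+zg$ and $G=x_B^\top\gamma$. Neither $f$ nor $G$ depends on $z$. After changing the signs of $z$ and $g$ if necessary, $g(u^*)=a$ for some $u^*$.

Suppose first that $g(1)\ge a/2$. If $d_F(f_x,G)\le5\delta$, then $|f(1)+zg(1)-G(1)|\le5\delta$. This confines $z$ to an interval of length at most $20\delta/a\le1$, and the claim follows.

Otherwise there is an interval $I=[u_1,u_2]$ containing $u^*$, with $g\ge a/2$ on $I$ and $g(u_1)=g(u_2)=a/2$. The variable $f(u_1)-f(u_2)$ is a linear combination of independent uniform variables. It is symmetric, unimodal and bounded by $2sL$. Hence the event
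$$
|f(u_1)-f(u_2)|\le a/32 \tag{4}
$$
has probability at least $ca\ge c\rho$. Fix the coordinates other than $z$ so that (4) holds. It suffices to show that $d_F(f_x,G)\le5\delta$ only on a set of $z$ of measure at most $1$.

Call $v$ a *peak value* of $G$ if it is the maximum of $G$ on an interval at whose endpoints $G\le v-a/16$. Choose one location for each of several distinct peak values, and order the locations. The interval of the lower of two consecutive peaks cannot contain the higher one. So between them $G$ falls at least $a/16$ below both.

By Taylor's theorem, $G$ is within $a/64$ of a piecewise polynomial of degree less than $r$ with at most $Ca^{-1/r}$ pieces. This approximation has at most $Ca^{-1/r}$ intervals of monotonicity, and it is not monotone between consecutive peaks. Hence $G$ has at most $Ca^{-1/r}$ peak values.

The difference $f_x(u^*)-f_x(u_1)$ is affine in $z$ with slope $a/2$. Its absolute value is at least $a/8$ outside an interval of $z$ of length $1/2$.

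Consider those $z$ for which the difference is at least $a/8$. By (4), the maximum $M(z)=\max_I(f+zg)$ exceeds both endpoint values by at least $3a/32$. If $d_F(f_x,G)\le5\delta$, then $\|f_x-G\circ\varphi\|_\infty\le6\delta$ for some $\varphi$. Since $12\delta\le a/32$, the maximum of $G$ on $\varphi(I)$ is a peak value within $6\delta$ of $M(z)$.

Because $g\ge a/2$ on $I$, the function $M$ increases with slope at least $a/2$. The set of such $z$ therefore has measure at most
$$
Ca^{-1/r}\cdot24\delta/a\le C\eta\le1/4.
$$
When the difference is at most $-a/8$, apply the same argument to minima. The total measure is at most $1/2+1/4+1/4=1$. ∎

**Lemma 5 (Smoothing).** *If $m^{r/(2r+1)}\ge C\sqrt\ell$, then with high probability*
$$
\max_i\|\widehat F_i^{(j)}-F_i^{(j)}\|_\infty\le Cm^{-(r-j)/(2r+1)}\sqrt\ell,\qquad j=0,1.
$$

*Proof.* Gaussian tails and the chain rule give $\max_i\|F_i^{(r)}\|_\infty\le C\sqrt\ell$. On each bin, the $j$th derivative of the Taylor polynomial $T$ of degree $r-1$ is therefore within $C\sqrt\ell\,Q^{j-r}$ of $F_i^{(j)}$.

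We have $m/Q\ge C\ell$. By Bernstein's inequality and a union bound, every bin of every subject contains at least $m/(2Q)$ visits. Likewise, the empirical Gram matrix of the Legendre basis, normalized on that bin, has eigenvalues in $[1/2,2]$.

The polynomial $\widehat F_i-T$ is the least-squares fit to the Taylor remainder plus the errors. By the conditional sub-Gaussian bound and another union bound, its Legendre coefficients are at most $C\sqrt\ell\,(Q^{-r}+\sqrt{Q/m})$. Differentiation costs a factor $CQ$. Substituting the value of $Q$ finishes the proof. ∎

**Lemma 6 (Classification step).** *With high probability, $|\hat\theta-\beta(0)|_2<\rho/2$ in each of the following cases:*

- *the proxy is $y_{i1}$ and $N\ge C\rho^{-3}\log p$;*
- *the proxy is $\widehat F_i(0)$, $N\ge C\log p$, and $\max_i|\widehat F_i(0)-F_i(0)|\le\eta\rho$.*

*Proof.* The $N'$ proxies have the form $\beta_0+x_i^\top\beta(0)+e_i+\varepsilon_i'$, where $\beta(0)$ has at most $2s$ nonzero entries.

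In the first case, condition on the times. Chernoff's bound gives $N'\ge N\eta\rho/2$. Here $\varepsilon_i'=\varepsilon_{i1}$ and $|e_i|\le L\bar K\eta\rho\,|x_{iS}|_1$, so the root mean square of the $e_i$ is at most $C\eta\rho$. In the second case, $N'=N$, $\varepsilon'=0$ and $|e_i|\le\eta\rho$.

Since $N'\ge C\log p$, every empirical Gram matrix of the intercept and at most $4s$ covariates has smallest eigenvalue at least $c$. The projections of $\varepsilon'$ onto the corresponding column spaces all have norm at most $C\sqrt{\log p}$. The basic inequality for least squares gives
$$
|\hat\theta-\beta(0)|_2\le C\eta\rho+C\sqrt{\log p/N'},
$$
where the last term is absent in the second case. The bound is below $\rho/2$ for small $\eta$ and the stated $N$. ∎

Since $\beta_k(0)=\mu_k$ for $k\notin S$, Lemma 6 reduces each upper bound to showing that $\widehat S=S$.

### Proof of Theorem 1

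Let $\tau=\mathbb E(\varepsilon_{i1}-\varepsilon_{i2})^2$. By Assumption 1 and (2),
$$
\tau+2\bar K^{-1}\|x_i^\top g\|_{L_2}^2\le\mathbb E(R_i\mid x_i)\le\tau+2\bar K\|x_i^\top g\|_{L_2}^2. \tag{5}
$$
Put $\rho_S=\min_{j\in S}\|g_j\|_{L_2}\ge\rho$, with $\rho_S=\rho$ if $S$ is empty. The mean of $R_i$ on every box is at least $\tau$. For small $\eta$, (5) has three further consequences.

**(a)** If a box leaves some $j\in S$ unrestricted, its mean is at least $\tau+2c_0\rho_S^2$. Indeed,
$$
\mathbb E(\|x^\top g\|_{L_2}^2\mid x_{-j})\ge\operatorname{Var}(x_j\mid x_{-j})\|g_j\|_{L_2}^2\ge\rho_S^2/\kappa.
$$

**(b)** If $S\subset B\setminus\{k\}$, the means on $\mathcal X(B,k)$ and $\mathcal X^\circ(B,k)$ are at most
$$
\tau+2\bar K(sL\eta\rho)^2\le\tau+c_0\rho^2/4.
$$

**(c)** If $S=B$ and $\|g_k\|_{L_2}=\rho_S$, the mean on $\mathcal X^\circ(B,k)$ is at most
$$
\tau+2\bar K\eta^2(\rho_S+sL\rho)^2\le\tau+c_0\rho_S^2/4.
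$$

There are at most $2sp^s$ boxes, and each has probability at least $c\rho^{s-1}$. Given the restricted coordinates, every other covariate is Gaussian with bounded mean and variance. Also,
$$
|y_{i1}-y_{i2}|\le L|x_{iS}|_1+|\varepsilon_{i1}-\varepsilon_{i2}|.
$$
Thus $R_i$ has bounded subexponential norm conditionally on membership in any box. Apply Chernoff's bound to the box counts and Bernstein's inequality to the averages. All averages lie within $c_0\rho^2/4$ of their means, except with probability at most
$$
Cp^s\exp(-cN\rho^{s-1}\rho^4)\le p^{-2}.
$$

Work on this event. Using (b) if $|S|<s$ and (c) if $|S|=s$, we obtain
$$
\tau-c_0\rho^2/4\le\hat\tau\le\tau+c_0\rho_S^2/2.
$$
If $S\not\subset\widehat B$, then (a) would give $\hat\tau\ge\tau+7c_0\rho_S^2/4$. Hence $S\subset\widehat B$.

For $k\in S$, (a) gives $\bar R(\widehat B,k)-\hat\tau\ge5c_0\rho_S^2/4>c_0\rho^2$. For $k\in\widehat B\setminus S$, (b) gives $\bar R(\widehat B,k)-\hat\tau\le3c_0\rho^2/4$. Therefore $\widehat S=S$. ∎

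### Proof of Theorem 2

Take $\Sigma=I$, $\beta_0=0$ and independent $N(0,\sigma^2)$ errors. Throughout, $\rho$ is small.

**Part (a).** Put $D=(r+6)(s+3)$ and
$$
q=\rho^{-\epsilon/(2D)},\qquad \theta=\rho q^{r+3},\qquad b=m^{-1/2}q^{-3}.
$$
Let $g_*(u)=\phi(u)\cos(qu)$, where $\phi$ is smooth, supported in $[1/3,2/3]$, and has $L_2$ norm $2$. For large $q$,
$$
\Big\|g_*-\int g_*\Big\|_{L_2}\ge1,\qquad \|g_*\|_{C^{r+1}}\le Cq^{r+1}.
$$
Assume first that $m\rho^2\le q^{-2r-8}$. Then $\theta\le m^{-1/2}q^{-1}$ and $b\ge\rho q^{r+1}$.

*The hypotheses.* Recall that $d=s-1$. For $k=s,\dots,p$, hypothesis $k$ has
$$
\beta_1(u)=Lu,\qquad \beta_j(u)=bu^j\quad(2\le j\le d),\qquad \beta_k=\rho g_*,
$$
and all other effects zero. Each hypothesis satisfies Assumption 2, and their varying sets are distinct. The reference hypothesis $0$ omits $\beta_k$. Write $f_x=\sum_{j\le d}x_j\beta_j\in\mathcal P$.

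We now choose the clocks. Under hypothesis $0$, use the identity if $\max_{j\le d}|x_j|>q$. Under hypothesis $k$, use the identity outside
$$
\mathcal E_k=\Big\{\max_{j\le d}|x_j|\le q,\ |x_k|\le q\Big\}.
$$
Otherwise the clock is given by one of the three cases below. The reference clock depends only on $x_1,\dots,x_d$, so it is the same for every $k$. Let $\Delta_k$ be the divergence of one subject's responses under hypothesis $k$ from those under hypothesis $0$, given the covariates and times. We first bound $\Delta_k$ on $\mathcal E_k$.

*Case 1: $|f_x|\le\theta$.* Under both hypotheses use $H=\mathrm{id}+T\zeta_0$. Here $\zeta_0$ is smooth, takes values in $[0,1]$, vanishes at the endpoints and equals one on $[1/4,3/4]$. The shift $T$ has a fixed smooth density, with support small enough that $|T|\le1/12$ and $H\in\mathcal W$.

Extend $g_*$ by zero. Then $g_*\{H(t)\}=g_*(t+T)$ for every $t$. Since $q$ is a fixed power of $1/\rho$, repeated integration by parts gives
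$$
\sup_t|\mathbb Eg_*(t+T)|\le C\rho.
$$
Both trajectories are bounded by $C\theta$, and their means differ by at most $C\rho^2q\le C\theta^2$. As $\sqrt m\,\theta\le1/q$, Lemma 3 gives $\Delta_k\le Cm^2\theta^4$.

*Case 2: $\theta<|f_x|\le m^{-1/2}q^{-1}$.* Write
$$
f_x+\rho x_kg_*=|f_x|\,(f+zg),\qquad f=\frac{f_x}{|f_x|},\qquad g=\frac{g_*}{\|g_*\|_{C^{r+1}}}.
$$
Here $|z|\le C\rho q^{r+2}/\theta=C/q$. Choose $n$ with $(n+1)\epsilon/D\ge s+3$, so that $q^{-2n-2}\le\rho^{s+3}$. This $n$ does not depend on $\rho$, so $|z|\le z_0$ for small $\rho$.

Use the clock $H_z$ of Lemma 2 under hypothesis $k$, and $H_0$ under hypothesis $0$. The two vectors of trajectory values at the visit times have norm at most $C/q$, and their moments agree up to order $n$. Lemma 3 gives $\Delta_k\le C\rho^{s+3}$.

*Case 3: $|f_x|>m^{-1/2}q^{-1}$.* Normalize as in Case 2, so that again $|z|\le C/q$. The nonlinear coefficients of $f_x$ are at most $bq=m^{-1/2}q^{-2}$ in absolute value. Hence $|f'|\ge1/2$ on $[0,1]$.

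Apply Lemma 1 with $\Phi=f+zg$ and $\psi=-zg$. It gives $h\in\mathcal W$ with $(f+zg)\circ h=f$. Use $h$ under hypothesis $k$ and the identity under hypothesis $0$. Then $\Delta_k=0$.

*Averaging.* Off $\mathcal E_k$, convexity of the divergence gives $\Delta_k\le Cm(x_k^2+\sum_{j\le d}x_j^2)$. This region contributes at most $Cme^{-q^2/4}\le\rho^{s+3}$ to $\mathbb E\Delta_k$. Case 1 has probability at most $C\theta(\theta/b)^{d-1}$. Consequently,
$$
\mathbb E\Delta_k\le C\theta(\theta/b)^{d-1}m^2\theta^4+C\rho^{s+3}\le Cq^D\rho\,(m\rho^2)^{(s+2)/2}. \tag{6}
$$

Now suppose that $q^{-2r-8}<m\rho^2\le1$, and set $\beta_2=\dots=\beta_d=0$. Then $f_x$ is linear, so the construction of Case 3 applies whenever $|f_x|>\theta$. When $|f_x|\le\theta$, use identity clocks, for which $\Delta_k\le Cm\rho^2q^2\le Cq^2$ on $\mathcal E_k$. It follows that $\mathbb E\Delta_k\le Cq^{r+5}\rho$. Since $r+5+(r+4)(s+2)\le D$, the final bound in (6) holds again.

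The divergence for $N$ subjects is $N\mathbb E\Delta_k\le C\rho^{\epsilon/2}\log p$. By Fano's inequality, every procedure has average error probability at least
$$
1-\frac{C\rho^{\epsilon/2}\log p+\log2}{\log(p-s+1)}.
$$
This exceeds $1/2$ for small $\rho$, because $p\ge s+16$.

**Part (b).** Let $g$ be a fixed smooth function supported in $[1/3,2/3]$, with mean zero and unit $L_2$ norm. For $k=2,\dots,5$, take $\beta_1(u)=Lu$, $\beta_k=\rho g$ and all other effects zero.

If $|x_1|\ge C\rho\max_{2\le k\le5}|x_k|$, Lemma 1 gives under each hypothesis a clock that makes the trajectory equal to $Lx_1t$. Use the identity for the remaining subjects, who occur with probability at most $C\rho$.

With probability at least $1-CN\rho$, the four hypotheses therefore produce identical data. The average error probability is at least $\frac34(1-CN\rho)$, which is at least $1/2$ when $N\le c/\rho$. ∎

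### Proof of Theorem 3

By Lemma 5, with high probability $\max_i\|\widehat F_i-F_i\|_\infty\le\delta$. This supplies the condition needed in Lemma 6. Since $F_i-F_i(0)=f_{x_i}\circ h_i$, it also gives
$$
d_F\{\widehat F_i-\widehat F_i(0),\,f_{x_i}\}\le2\delta\quad\text{for all }i. \tag{7}
$$
For each $j\in S$, choose $\gamma_j\in\mathcal N$ within $\delta/s$ of $\beta_j-\beta_j(0)$. Then (7) shows that $S$ is feasible.

Now fix $B$ with $|B|\le s$ and $S\not\subset B$, and fix $\gamma\in\mathcal N^B$. By Lemma 4, except with probability $e^{-cN\rho}$, some subject has $|x_{iB}|_\infty\le1$ and $d_F(f_{x_i},x_{iB}^\top\gamma)>5\delta$. By (7), that subject violates the feasibility condition for $\gamma$.

A bounded ball of $C^r[0,1]$ has supremum-norm entropy $O(\delta^{-1/r})$ at radius $\delta$ (Kolmogorov and Tikhomirov, 1959). The number of pairs $(B,\gamma)$ is therefore at most
$$
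\exp\{C(\log p+\rho^{-1/r-1/r^2})\}.
$$
A union bound and the condition on $N$ show that, with high probability, every feasible set contains $S$. The unique smallest feasible set is then $S$. ∎

### Proof of Theorem 4

*The population coefficients.* In case (a), put
$$
W_i^*=\int_0^1|F_i'(t)|\,dt=\int_0^1|x_i^\top\beta'(u)|\,du.
$$
For a standard normal variable $Z$, the difference $|Z|-Z^2/\sqrt{2\pi}$ is uncorrelated with $Z$ and $Z^2$. If $Z$ is linear in $x$, the conditional mean given $Z$ of any quadratic in $x$ is quadratic in $Z$. So the difference is uncorrelated with every quadratic in $x$.

Integrating over $u$ shows that $W_i^*-x_i^\top Gx_i$ is uncorrelated with all products $x_{ij}x_{ik}$, where
$$
G=\frac1{\sqrt{2\pi}}\int_0^1\frac{\beta'(u)\beta'(u)^\top}{|\Sigma^{1/2}\beta'(u)|_2}\,du
$$
and $0/0=0$. The denominator is at most $L\sqrt{\kappa s}$, and $\|\beta_k'\|_{L_2}\ge\|g_k\|_{L_2}$. Thus $G$ is supported on $S\times S$, and $G_{kk}\ge c\rho^2$ for $k\in S$. By Lemma 5, with high probability $\max_i|W_i-W_i^*|\le\eta^2\rho^2$.

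In case (b), put $W_i^*=R_i$. Independence of clocks and covariates gives $\mathbb E(R_i\mid x_i)=\tau+x_i^\top Gx_i$, where $G$ is the second-moment matrix of $\beta\{h_i(t_{i1})\}-\beta\{h_i(t_{i2})\}$. This matrix is supported on $S\times S$, and (2) gives $G_{kk}\ge2\rho^2/\bar K$ for $k\in S$.

*Estimation.* Let $\vartheta$ be the coefficient vector of the quadratic form $x^\top Gx$. It has at most $s^2$ nonzero entries. For symmetric $A$,
$$
\operatorname{Var}(x^\top Ax)=2\|\Sigma^{1/2}A\Sigma^{1/2}\|_F^2,
$$
so the covariance matrix $\Gamma$ of the products satisfies $\Gamma\succeq\kappa^{-2}I$.

The products and the residual $W_i^*-x_i^\top Gx_i$ have bounded subexponential norms. Truncate them at $C\ell$ and apply Hoeffding's inequality. With high probability, all their sample covariances are within $C\ell^2\sqrt{\ell/N}$ of the population values. By the Cauchy–Schwarz inequality, replacing $W_i^*$ by $W_i$ changes each entry of $\hat v$ by at most $C\eta^2\rho^2$.

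It follows that $\vartheta$ satisfies the constraint in Algorithm 3, and that every entry of $\widehat\Gamma-\Gamma$ is at most $1/(8\kappa^2s^2)$ in absolute value.

Let $u=\hat\vartheta-\vartheta$. Minimality of $|\hat\vartheta|_1$ gives $|u|_1\le2s|u|_2$. Hence
$$
\frac{|u|_2^2}{2\kappa^2}\le u^\top\widehat\Gamma u\le2\eta\rho^2|u|_1\le4s\eta\rho^2|u|_2,
$$
so $|u|_2\le C\eta\rho^2$. For small $\eta$, the threshold $\sqrt\eta\,\rho^2$ separates the diagonal coefficients in $S$ from the others. Therefore $\widehat S=S$. ∎
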